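# Learning Intersections of Halfspaces with an Outer Margin: Cryptographic and Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersection of $t$ halfspaces can be learned in polynomial time if the positive examples lie at constant depth inside it. We consider the opposite promise, that the negative examples lie at constant distance outside it. Even for examples on the unit sphere and distance $0.99$, we show that no algorithm learns in quasipolynomial time, unless Learning with Errors can be solved in quasipolynomial time. For statistical query algorithms we prove an unconditional lower bound of $\exp\exp(\Omega(\sqrt{\log t\log\log t}))$. We also show that *projections* of intersections of $t$ halfspaces are as hard to learn as logarithmic-depth circuits, even with margin $0.49$ on both sides. The proofs enlarge the margin of a learning problem by encoding its examples in an error-correcting code, while keeping the target a polytope with a small description.

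## 1 Introduction

For a single halfspace it does not matter which side of the boundary a margin lies on, since the boundary can be moved to the middle of the gap. For a polytope there are two different conditions. The data have an *inner margin* if every positive example is deep inside the polytope, and an *outer margin* if every negative example is far from it in Euclidean distance.

Following Arriaga and Vempala [1], Klivans and Servedio [14] imposed both conditions. For constant margin they learned an intersection of $t$ halfspaces over $\mathbf R^n$ in time $n\cdot t^{O(\log\log t)}$, and the dependence on $t$ was later made polynomial [8, 10]. Their polynomial threshold function construction needs only the inner margin (see Section 7).

The outer margin is at least as natural, since it says that the negative examples are well separated from the concept. Gottlieb et al. [10] call the excluded region the outer envelope. They show that distance $\rho$ from the polytope forces a single facet to be violated by $\rho^2/2$, *provided* that the polytope contains a ball of radius $\rho$ near the data. Patel and Vempala [19] use this conversion and note that the two quantities can be very different for thin polytopes. This leaves a basic question: does distance from the target polytope make learning easy by itself?

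**Our results: an outer margin is not enough.** We give strong evidence that it does not. Our main construction (Theorem 1) takes any intersection of low-weight halfspaces over the Boolean cube. It produces an equivalent learning problem in which the examples lie on a sphere, the target is again an intersection of halfspaces, and every negative example is at distance at least $0.99$ times the radius from the target. The size grows quasipolynomially for polynomial weights, and polynomially for polylogarithmic weights.

Table 1 lists the consequences. Throughout the paper we write
$$\Lambda(t)=\exp\big(\sqrt{\ln t\,\ln\ln t}\,\big).$$
For each $c>0$, the function $2^{\Lambda(t)^c}$ grows faster than every quasipolynomial.

| Target | Margin | Complexity |
|---|---|---|
| Intersection of $t$ halfspaces | constant inner | $\mathrm{poly}(t)$, by the methods of [14, 8] |
| Intersection of $t$ halfspaces | outer $0.99$ | at least $2^{\Lambda(t)^{\Omega(1)}}$, at most $2^{O(\sqrt t\log^2t)}$ |
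| Projection of an intersection of $t$ halfspaces | inner and outer $0.49$ | at least $2^{t^{\Omega(1)}}$ |

**Table 1.** Learning to constant accuracy in dimension at most $t$. The last two rows are from this paper. The lower bounds shown hold unconditionally for statistical query algorithms. The one in the second row holds for all algorithms if Learning with Errors (LWE) is subexponentially hard.

The lower bounds allow arbitrary hypotheses. They are computational, since an intersection of $t$ halfspaces in dimension $t$ can be learned from $\mathrm{poly}(t)$ examples given unlimited time. They also do not depend on high precision or on examples lying on the boundary. Our examples have small integer coordinates, and our polytopes have inner margin at least $1/t$.

The last row uses exactly the two-sided margin of [14]. It shows that the results for polytopes with few facets do not extend to polytopes given by small linear programs. A polynomial-time learner for the latter would factor Blum integers in polynomial time.

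**Our Approach.** Figure 1 gives the reduction. An error-correcting code easily moves the examples far apart, but this does not move them far from a *convex* target. Mixing a negative example with a tiny amount of a positive one can repair a slightly violated inequality, whatever code is used. Three ideas overcome this.

*Encoding:* We replace an example by its low-degree extension, with one coordinate for each pair (position, symbol).

*Repeating the inequalities:* We impose each hidden inequality separately for each pair (position, symbol). Different codewords share few such pairs, so one positive example can repair only a few copies of a violated inequality.

*A linear program that sees the distance of the code:* The convex hull of the codewords may have too many facets, so we relax it to consistency along lines. We show that a fractional solution which is wrong about a single bit must be wrong at almost every position.

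> **Reduction** $R(n,W)$:
>
> 1. Draw a labelled example $(a,y)$ with $a\in\{0,1\}^n$.
> 2. Compute the low-degree extension of $a$ and the vector $\Phi(a)$ of Section 4.1.
> 3. Give $(\Phi(a),y)$ to the outer-margin learner, and repeat as often as it asks.
> 4. When the learner returns $h$, output $h\circ\Phi$.

**Fig. 1.** The target is an intersection of halfspaces of weight at most $W$. The map $\Phi$ does not depend on the target.

**Comparison with Previous Work.** Klivans and Sherstov [15] proved lattice-based hardness for intersections of low-weight halfspaces, and Tiegel [21] strengthened it. Those instances come with only inverse-polynomial margins. Section 5 uses their ideas to supply the problems that we amplify. Degwekar et al. [6] used codes to build robust concepts that are hard to learn, but with no convexity requirement. Simulating circuits by linear programs is classical [23], and Long and Warmuth [16] showed that polytopes given by their vertices are as hard to predict as circuits. Neither result gives a constant margin.

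Our tools are also borrowed. Low-degree extensions are from [2], and the line polytope is a local-codeword relaxation in the sense of Feldman et al. [7]. Lemma 1 adapts the soundness argument for sum-check [18]. Splitting a solution according to one bit is a step of lift-and-project [17]. The layer-by-layer argument in Section 4.2 is modelled on [9, 11]. What is new, to our knowledge, is their use to amplify the margin of a polytope, and the resulting lower bounds.

## 2 Preliminaries

### 2.1 Concepts and Margins

We view a closed convex set $K$ as the concept whose positive examples are the points of $K$. Halfspaces need not pass through the origin. For a bounded set $S$ we write $\|S\|=\sup_{z\in S}\|z\|$, where the norm is Euclidean.

**Definition 1.** *The set $K$ has* inner margin $\rho$ *on $S$ if it contains the ball of radius $\rho\|S\|$ about each point of $S\cap K$. It has* outer margin $\rho$ *on $S$ if each point of $S\setminus K$ is at distance at least $\rho\|S\|$ from $K$.*

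The two conditions together say that the geometric margin of [14] is at least $\rho$. Margins with respect to a distribution refer to its support.

A halfspace of *weight* $W$ over $\{0,1\}^n$ is an inequality $w_0+\sum_{j=1}^n w_ja_j\ge0$ with integer coefficients and $\sum_{j=0}^n|w_j|\le W$.

### 2.2 Projections

The *extension size* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a system of linear inequalities and equations whose solution set maps linearly onto $Q$. We use the following standard facts (see [3]).

**Fact 1.** *Let $Q,Q'$ be nonempty polytopes.*

1. *The sets $Q\cap Q'$, $Q+Q'$ and $\mathrm{conv}(Q\cup Q')$ have extension size at most $\mathrm{xc}(Q)+\mathrm{xc}(Q')+2$.*
2. *The condition "$\lambda\ge0$ and $x\in\lambda Q$" on $(\lambda,x)$ can be expressed with $\mathrm{xc}(Q)+1$ inequalities, together with equations and auxiliary variables.*

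### 2.3 The Learning Problems

An algorithm *learns* if, for every permitted target and distribution, with probability at least $3/4$ it outputs a hypothesis of error at most $1/4$. Its running time includes the time to evaluate the hypothesis. We study two problems. In both, the dimension is at most $t$, and the examples are vectors of equal norm with integer entries in $[0,t]$.

- In $\mathrm{OUT}_t$ the target is an intersection of at most $t$ halfspaces, with outer margin $0.99$ and inner margin $1/t$.
- In $\mathrm{PROJ}_t$ the target is a polytope of extension size at most $t$, with inner and outer margin $0.49$.

A *statistical query* algorithm [12] sees no examples. It submits functions $\psi(x,y)\in[-1,1]$ of an example and its label $y\in\{-1,1\}$, and receives $\mathbf E[\psi]$ to within a tolerance $\tau$.

In the decision problem *LWE* [20] with dimension $\lambda$ and modulus $p$, one is given independent samples $(\alpha,\beta)\in\mathbf Z_p^\lambda\times\mathbf Z_p$. Either they are uniform, or $\alpha$ is uniform and $\beta=\alpha\cdot s+e$ for a fixed secret $s$ and a random error $e$. The task is to distinguish the two cases with constant advantage. We allow any modulus $8\le p\le\lambda^{O(1)}$ and any error distribution with $|e|\le p/8$, such as a narrow discrete Gaussian with its tails removed.

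## 3 The Line Polytope

Given $n$, let $m\ge2$ be the least integer with $m^m\ge n$. Then $m=O(\log n/\log\log n)$ and $m^m=n^{O(1)}$. Let $q>m$ be a prime, let $F=\mathbf F_q$, and put
$$B=q^m,\qquad \eta=\frac1{2qB}.$$

Let $H=\{0,\dots,m-1\}\subset F$, and identify the indices $1,\dots,n$ with distinct points of $H^m$. For $a\in\{0,1\}^n$, let $\hat a:F^m\to F$ be the unique polynomial of degree less than $m$ in each variable that has $\hat a(j)=a_j$ for each index $j$ and vanishes on the rest of $H^m$.

A *table* is a real vector $X=(X(r,v))$ indexed by $r\in F^m$ and $v\in F$. The table $E_a$ has $E_a(r,v)=1$ if $v=\hat a(r)$ and $0$ otherwise, so $\|E_a\|^2=B$. The *agreement* of $X$ with $a$ is
$$\mathrm{agr}(X,a)=\frac{X\cdot E_a}{B}=\mathop{\mathbf E}_{r\in F^m}X(r,\hat a(r)).$$
It is linear in $X$. By Cauchy–Schwarz,
$$\|E_a-X\|\ \ge\ \sqrt B\,\big(1-\mathrm{agr}(X,a)\big).\tag{1}$$

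Below, $\ell$ ranges over the axis-parallel lines of $F^m$. For each $\ell$, the symbol $f$ ranges over the $B$ functions $\ell\to F$ that are polynomials of degree less than $m$ in the free coordinate.

**Definition 2.** *The* line polytope $L$ *is the set of pairs $(X,Y)$, where $X$ is a table and $Y=(Y(\ell,f))$, such that for all $\ell$, $f$, $r\in\ell$ and $v\in F$,*
$$Y(\ell,f)\ge-\eta,\qquad \sum_fY(\ell,f)\le1+\eta,\qquad \Big|X(r,v)-\sum_{f:\,f(r)=v}Y(\ell,f)\Big|\le\eta .$$

This system has $B^{O(1)}$ variables and inequalities. Let $Y_a(\ell,f)$ be $1$ if $f$ is the restriction of $\hat a$ to $\ell$, and $0$ otherwise. Both $(E_a,Y_a)$ and $(0,0)$ satisfy every inequality with slack at least $\eta$.

**Lemma 1.** *For every $(X,Y)\in L$, every $a\in\{0,1\}^n$ and every $r_0\in F^m$,*
$$-\frac1q\ \le\ \mathrm{agr}(X,a)\ \le\ X(r_0,\hat a(r_0))+\frac{2m^2}q .$$

*Proof.* Let $Y'(\ell,f)=Y(\ell,f)+\eta$, which is nonnegative. Since $(B+1)\eta\le1/q$, for all $r\in\ell$ and all $v$ we have
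$$\sum_fY'(\ell,f)\le2,\qquad \Big|X(r,v)-\sum_{f:\,f(r)=v}Y'(\ell,f)\Big|\le\frac1q.\tag{2}$$
So every entry of $X$ is at least $-1/q$, which gives the lower bound.

Write $A(r)=X(r,\hat a(r))$. Fix a line $\ell$ and a point $r'\in\ell$, and let $f^*$ be the restriction of $\hat a$ to $\ell$. By (2), $Y'(\ell,f^*)\le A(r')+1/q$. Each $f\ne f^*$ agrees with $f^*$ on at most $m-1$ of the $q$ points of $\ell$. Using (2) again,
$$\mathop{\mathbf E}_{r\in\ell}A(r)\ \le\ Y'(\ell,f^*)+\frac{2(m-1)}q+\frac1q\ \le\ A(r')+\frac{2m}q .$$

For $i=1,\dots,m$, obtain $r_i$ from $r_{i-1}$ by replacing its $i$th coordinate with a fresh uniform element of $F$. The last display gives $\mathbf E\,A(r_i)\le\mathbf E\,A(r_{i-1})+2m/q$. The point $r_m$ is uniform in $F^m$, and the upper bound follows. □

## 4 Polytopes with a Large Margin

We give two constructions. In the first, every variable of the linear program can be computed without knowing the target. We can therefore make each variable a coordinate of the example, and the target is an intersection of halfspaces. The second construction handles arbitrary circuits, but its auxiliary variables depend on the target and must be projected away.

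### 4.1 A Construction for Intersections of Halfspaces

**Theorem 1.** *For all sufficiently large $n$ and all $W\ge1$ there are an integer*
$$M=n^{O(1)}\,W^{O(\log n/\log\log n)}$$
*and an injective map $\Phi:\{0,1\}^n\to\{0,\dots,M\}^N$, with $N\le M$, such that the following hold.*

1. *$\Phi$ is computable in time $\mathrm{poly}(M)$, and all the vectors $\Phi(a)$ have the same norm.*
2. *For every intersection $c$ of $t\ge1$ halfspaces of weight $W$ over $\{0,1\}^n$, there is an intersection $K$ of at most $tM$ halfspaces over $\mathbf R^N$ such that $\Phi(a)\in K$ exactly when $a$ is a positive example of $c$.*
3. *On the image of $\Phi$, the set $K$ has outer margin $0.99$ and inner margin $1/M$.*

*Proof.* Use Section 3 with a prime $q$ between $1000Wm^2$ and $2000Wm^2$. Then $B\le n^{O(1)}W^m$, and both $n$ and $W$ are at most $B$. We take $M$ to be a sufficiently large constant power of $B$.

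Put $\kappa=15n$. We write a point of $\mathbf R^N$ as
$$\Big(\kappa Z,\ (X^{j\sigma},Y^{j\sigma})_{1\le j\le n,\ \sigma\in\{0,1\}}\Big),$$
where $Z$ is a table and each pair $(X^{j\sigma},Y^{j\sigma})$ is indexed as in Definition 2. Thus $N=B^{O(1)}$. The point $\Phi(a)$ is given by
$$Z=E_a,\qquad (X^{j\sigma},Y^{j\sigma})=\begin{cases}(E_a,Y_a)&\text{if }\sigma=a_j,\\(0,0)&\text{otherwise.}\end{cases}$$
There are $mq^{m-1}$ lines, so every $\Phi(a)$ has the same norm $R$, where
$$R^2=\kappa^2B+n(B+mq^{m-1})\le(\kappa^2+2n)B .$$
In particular $R\le1.005\,\kappa\sqrt B$. The map is injective and can be computed by interpolation in time $B^{O(1)}$. This proves (1).

Let $c$ be defined by the inequalities $g_i(a)=w_{i0}+\sum_jw_{ij}a_j\ge0$ for $i=1,\dots,t$. Define $K$ by the following conditions, for all $i,j,\sigma,r,v$:

(a) $(X^{j\sigma},Y^{j\sigma})\in L$;

(b) $X^{j\sigma}(j,1-\sigma)\le\eta$;

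(c) $|Z(r,v)-X^{j0}(r,v)-X^{j1}(r,v)|\le\eta$;

(d) $w_{i0}Z(r,v)+\sum_jw_{ij}X^{j1}(r,v)\ge-\eta$.

There are at most $tB^{O(1)}$ inequalities, and only those in (d) depend on $c$.

*Positive examples.* Suppose $g_i(a)\ge0$ for all $i$. At $\Phi(a)$ the left sides of (b) and (c) vanish, and the left side of (d) is $g_i(a)E_a(r,v)\ge0$. Hence every inequality, including those in (a), holds with slack at least $\eta$. Each inequality has a coefficient vector of norm at most $2B$. So $K$ contains the ball of radius $\eta/(2B)$ about $\Phi(a)$. Since $R=B^{O(1)}$, the inner margin is at least $1/M$.

*Negative examples.* Suppose $g_i(a)<0$ for some $i$. By integrality, $g_i(a)\le-1$. Fix any point of $K$ and let $\mu=\mathrm{agr}(Z,a)$. We claim that $\mu\le0.005$.

For each $j$, consider the copy with $\sigma=1-a_j$. Condition (b) says that $X^{j\sigma}(j,\hat a(j))\le\eta$. Lemma 1 with $r_0=j$ then gives
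$$\big|\mathrm{agr}(X^{j,1-a_j},a)\big|\le\eta+\frac{2m^2}q\le\frac{3m^2}q.$$
If $a_j=0$, this bounds $|\mathrm{agr}(X^{j1},a)|$ directly. If $a_j=1$, it bounds $|\mathrm{agr}(X^{j0},a)|$, and we apply (c). In both cases
$$\big|\mathrm{agr}(X^{j1},a)-a_j\mu\big|\le\frac{4m^2}q .$$

Now take $v=\hat a(r)$ in (d) and average over $r$. We obtain
$$-\eta\ \le\ w_{i0}\,\mu+\sum_jw_{ij}\,\mathrm{agr}(X^{j1},a)\ \le\ g_i(a)\,\mu+\frac{4Wm^2}q .$$
If $\mu>0$ then $g_i(a)\mu\le-\mu$, so $\mu\le5Wm^2/q\le0.005$. This proves the claim.

By (1), the first block of coordinates alone puts our point at distance at least $0.995\,\kappa\sqrt B\ge0.99R$ from $\Phi(a)$. This proves (2) and (3). □

### 4.2 A Construction for Circuits

We begin with formulas, built from literals by binary AND and OR gates.

**Lemma 2.** *Let $\varphi$ be a formula with $k$ leaves over $\{0,1\}^n$, and let $m,q,B$ be as in Section 3. There is a polytope $Q_\varphi$ of tables with entries in $[0,1]$, of extension size $kB^{O(1)}$, such that:*

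1. *$Q_\varphi$ contains $0$, and contains $E_a$ whenever $\varphi(a)=1$;*
2. *if $\varphi(a)=0$, then $\mathrm{agr}(X,a)\le2m^2/q$ for every $X\in Q_\varphi$.*

*Proof.* For the literal "$a_j=\sigma$", take all tables $X$ with entries in $[0,1]$ such that $X(j,1-\sigma)=0$ and $(X,Y)\in L$ for some $Y$. Property (1) is immediate, and (2) is Lemma 1 with $r_0=j$.

For an AND gate, take the intersection of the two polytopes. If the gate is false at $a$, then one of its inputs is false, and (2) is inherited from that input.

For an OR gate, take the convex hull of the union. If the gate is false at $a$, then both inputs are false, and (2) follows because agreement is linear.

Property (1) is preserved in both cases, and Fact 1 bounds the size. □

Our circuits have gates of fan-in at most two, and their size counts inputs as well as gates.

**Theorem 2.** *For all sufficiently large $s$, all $k\le s$ and all $d\ge1$ there are an integer*
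$$M=s^{O(1)}\,d^{\,O(\log s/\log\log s)}$$
*and an injective map $\Psi:\{0,1\}^k\to\{0,1\}^N$, with $N\le M$, such that the following hold.*

1. *$\Psi$ is computable in time $\mathrm{poly}(M)$, and all the vectors $\Psi(b)$ have the same norm.*
2. *For every circuit $C$ with $k$ inputs, size at most $s$ and depth at most $d$, there is a polytope $K$ with $\mathrm{xc}(K)\le M$ such that $\Psi(b)\in K$ exactly when $C(b)=1$.*
3. *On the image of $\Psi$, the polytope $K$ has inner and outer margin $0.49$.*

*Proof.* Use Section 3 with $n=s$ and a prime $q$ between $200(d+1)m^2$ and $400(d+1)m^2$. Put $\delta=2m^2/q$, so that $(d+1)\delta\le0.01$. Again $M$ is a large constant power of $B$. Let $\Psi(b)=E_{(b,0,\dots,0)}$, which has norm $\sqrt B$. This gives (1).

Think of $a\in\{0,1\}^s$ as assigning a value to each node of $C$, with the inputs first. Let $G(a)$ be obtained by recomputing all gates simultaneously from the values that $a$ gives their predecessors. All other coordinates are left unchanged. Set $a^0=(b,0,\dots,0)$ and $a^{i+1}=G(a^i)$. Then the output coordinate of $a^d$ is $C(b)$.

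For fixed $r$, the value $\widehat{G(a)}(r)$ is a linear combination over $F$ of the $s$ bits of $G(a)$. By repeating each bit according to its coefficient, we can write the condition $\widehat{G(a)}(r)=v$ as a symmetric function of at most $sq$ bits. Each of these bits depends on at most two bits of $a$. Symmetric functions have polynomial-size formulas [22], so the condition has a formula of size $(sq)^{O(1)}$. Let $Q_{r,v}$ be its polytope from Lemma 2. Let $Q_{\rm out}$ be the polytope for the literal saying that the output coordinate is $1$.

Let $Q$ be the set of tables $X_0$ for which there exist tables $X_1,\dots,X_d$ such that:

(a) $X_i(r,\cdot)$ is a probability vector, for all $1\le i\le d$ and all $r$;

(b) $X_i\in\sum_{v\in F}X_{i+1}(r,v)\,Q_{r,v}$ (a Minkowski sum), for all $0\le i<d$ and all $r$;

(c) $X_d\in Q_{\rm out}$.

By Fact 1, these conditions form a linear system with $B^{O(1)}$ inequalities. By (a) and (b), the set $Q$ is bounded. If $C(b)=1$, the choice $X_i=E_{a^i}$ shows that $\Psi(b)\in Q$.

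Suppose instead that $C(b)=0$, and take any solution. Fix $i<d$ and $r$, and let $v^*=\widehat{a^{i+1}}(r)$. Tables in $Q_{r,v^*}$ have agreement at most $1$ with $a^i$. For $v\ne v^*$, tables in $Q_{r,v}$ have agreement at most $\delta$ with $a^i$. So (a) and (b) give
$$\mathrm{agr}(X_i,a^i)\le X_{i+1}(r,v^*)+\delta .$$
Averaging over $r$ gives $\mathrm{agr}(X_i,a^i)\le\mathrm{agr}(X_{i+1},a^{i+1})+\delta$. Also $\mathrm{agr}(X_d,a^d)\le\delta$ by (c). Hence $\mathrm{agr}(X_0,a^0)\le0.01$ for every $X_0\in Q$.

It remains to thicken $Q$. Let
$$K=Q+P,\qquad P=\Big\{U:\ \mathop{\mathbf E}_r\max_v|U(r,v)|\le\tfrac12\Big\}.$$
The polytope $P$ has extension size $O(qB)$. By Cauchy–Schwarz it contains the ball of radius $\sqrt B/2$ about the origin, so $K$ contains the ball of that radius about $\Psi(b)$ whenever $C(b)=1$. Every $U\in P$ has agreement at most $1/2$ with every $a$. So if $C(b)=0$, all points of $K$ have agreement at most $0.51$ with $a^0$. By (1) they are at distance at least $0.49\sqrt B$ from $\Psi(b)$. □

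## 5 Hard Intersections of Low-Weight Halfspaces

We now describe the concepts to which we apply Theorem 1. Using quadratic inequalities to exclude values of a linear form is an idea from [15, 21]. The version for parities appears in [19].

Let $u$ be a vector of $k$ nonnegative integers with sum at most $U$, where $U\ge1$, and let $V\subseteq\{0,\dots,U\}$. The *avoidance concept* $(u,V)$ labels $b\in\{0,1\}^k$ positive if $u\cdot b\notin V$.

**Lemma 3.** *Suppose $U\le k^{O(1)}$. There are a number $t=\exp(O(\log^2k/\log\log k))$ and an injective map on $\{0,1\}^k$ that turns every avoidance concept, under every distribution, into an instance of $\mathrm{OUT}_t$ with the same labels. The map depends only on $k$ and $U$, and is computable in time $\mathrm{poly}(t)$.*

*Proof.* Let $a_{ij}=b_ib_j$, so that $a\in\{0,1\}^{k^2}$. The example $b$ is positive exactly when $(u\cdot b-v)^2\ge1$ for every $v\in V$, that is, when
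$$\sum_{i,j}u_iu_ja_{ij}-2v\sum_iu_ia_{ii}+v^2-1\ge0\qquad\text{for all }v\in V.$$
These are at most $U+1$ halfspaces of weight at most $4U^2$. (If $V$ is empty, use the single inequality $1\ge0$.) Now apply Theorem 1. □

## 6 The Main Results

Our first lower bound needs no assumption.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $t$, any statistical query algorithm that learns $\mathrm{OUT}_t$ with $J$ queries of tolerance $\tau$ has $J/\tau^2\ge2^{\Lambda(t)^c}$. This holds for a single distribution, which may be known to the algorithm.*

*Proof.* Let $k=\lfloor\Lambda(t)^{2c}\rfloor$. Then $\log^2k/\log\log k=O(c^2\log t)$. So for small enough $c$, Lemma 3 with $U=k$ produces instances of $\mathrm{OUT}_t$. Each of the $2^k$ parity functions $\chi$ on $\{0,1\}^k$ is an avoidance concept, with $u\in\{0,1\}^k$ and $V$ the odd numbers. Under the image of the uniform distribution, these targets are orthonormal.

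The rest is the argument of Blum et al. [4]. Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Let the oracle answer $\mathbf E[\psi_0]$ whenever that answer is within the tolerance. Fix the coins of the algorithm, and consider the run in which all answers have this form.

By Bessel's inequality, each query has $|\mathbf E[\chi\psi_1]|>\tau$ for at most $\tau^{-2}$ parities. Likewise, the final hypothesis has error at most $1/4$ for at most $4$ parities. So the algorithm succeeds on at most $J/\tau^2+4$ targets. Averaging over the coins gives $J/\tau^2+4\ge\frac34\cdot2^k$, which proves the theorem. □

The next result applies to all algorithms.

**Theorem 4.** *Suppose $\mathrm{OUT}_t$ can be learned in time $T(t)$. Then LWE in dimension $\lambda$ can be solved in time $\mathrm{poly}(t)\cdot T(t)$, for some $t=\exp(O(\log^2\lambda/\log\log\lambda))$. In particular:*

1. *If LWE has no quasipolynomial-time algorithm, then $T$ is not quasipolynomial.*
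2. *If for some $\gamma>0$ LWE has no algorithm running in time $2^{\lambda^\gamma}$, then for some $c>0$ no algorithm learns $\mathrm{OUT}_t$ in time $2^{\Lambda(t)^c}$.*

*Proof.* Given a sample $(\alpha,\beta)$, choose a uniform bit $z$ and set $\beta'=\beta+z\lfloor p/2\rfloor \bmod p$. Let $b$ be the binary representation of $(\alpha,\beta')$, which has length $k=(\lambda+1)\lceil\log_2p\rceil$. Label $b$ positive if $z=0$. Apply the map of Lemma 3 with $U=kp$, and run the learner on such examples for at most $T(t)$ steps. Accept if its hypothesis is correct on at least $620$ of $1000$ fresh examples.

Suppose the samples have a secret $s$. There is a vector $u\in\{0,\dots,p-1\}^k$, depending only on $s$, such that
$$u\cdot b\equiv\beta'-\alpha\cdot s\equiv e+z\lfloor p/2\rfloor\pmod p .$$
This integer is within $p/8$ of a multiple of $p$ when $z=0$. It is farther than $p/4$ from every multiple of $p$ when $z=1$. Hence the labels are given by an avoidance concept, and the learner receives an instance of $\mathrm{OUT}_t$. By Hoeffding's inequality we accept with probability at least $0.74$.

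If the samples are uniform, then $b$ is independent of $z$, and we accept with probability at most $0.01$.

For (1), a quasipolynomial in $t$ is a quasipolynomial in $\lambda$. For (2), note that $\Lambda(t)=\lambda^{O(1)}$. □

A clause of width $w$ is a halfspace of weight at most $2w$. The parameter $M$ in Theorem 1 is polynomial in $n$ when $W$ is polylogarithmic. So the reduction of Figure 1 also gives the following.

**Corollary 1.** *A polynomial-time learner for $\mathrm{OUT}_t$ yields a polynomial-time learner for polynomial-size CNF formulas of polylogarithmic width, and hence for $O(\log n)$-juntas. A quasipolynomial-time learner for $\mathrm{OUT}_t$ yields a quasipolynomial-time learner for all polynomial-size CNF formulas. The resulting learners work under every distribution.*

Finally we turn to projections.

**Theorem 5.**

1. *Any statistical query algorithm that learns $\mathrm{PROJ}_t$ with $J$ queries of tolerance $\tau$ has $J/\tau^2\ge2^{t^{\Omega(1)}}$.*
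2. *If $\mathrm{PROJ}_t$ can be learned in polynomial time, then so can polynomial-size circuits of polylogarithmic depth, and Blum integers can be factored in randomized polynomial time.*
3. *If $\mathrm{PROJ}_t$ can be learned in quasipolynomial time, then so can all polynomial-size circuits.*

*Proof.* In Theorem 2, $M$ is polynomial in $s$ when $d$ is polylogarithmic, and quasipolynomial in $s$ for every $d\le s$. Using $\Psi$ in place of $\Phi$ in Figure 1 gives the learning claims in (2) and (3). Kearns and Valiant [13] showed that a polynomial-time weak learner for polynomial-size Boolean formulas yields a polynomial-time algorithm for factoring Blum integers. Such formulas have circuits of logarithmic depth, which completes (2).

For (1), every parity on $k$ bits has a circuit of size $O(k)$ and depth $O(\log k)$. So $\mathrm{PROJ}_t$ contains $2^k$ orthonormal targets under one distribution, for some $k=t^{\Omega(1)}$. We conclude as in Theorem 3. □

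## 7 Discussion

**What Does an Outer Margin Give?** The Chebyshev construction of [14] displays the difference between the two margins. We prove the following in Appendix A. Part (1) is implicit in [14, 8], and part (2) rescales the same construction.

**Proposition 1.** *Let $K$ be an intersection of $t\ge2$ halfspaces over $\mathbf R^n$, let $S$ be a finite set, and let $0<\rho\le1$.*

1. *If $K$ has inner margin $\rho$ on $S$, then it has a polynomial threshold function of degree $O(\sqrt{1/\rho}\,\log t)$ on $S$. Moreover, a kernel Perceptron makes at most $t^{O(\sqrt{1/\rho})}$ mistakes on $S$.*
2. *If $K$ has outer margin $\rho$ on $S$, then it has a polynomial threshold function of degree $O(\sqrt{t/\rho}\,\log t)$ on $S$.*

By linear programming and the VC bound for polynomial threshold functions, part (2) shows that $\mathrm{OUT}_t$ can be learned in time $2^{O(\sqrt t\log^2t)}$.

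**Other Notions of Separation.** The convex hull of the positive examples lies inside the target. So Theorems 3 and 4 also apply under the promise that every negative example is far from this hull. Separation conditions of that kind are used in clustering [5].

**Future Work.** Our bounds for $\mathrm{OUT}_t$ do not match. A version of Theorem 1 with $M=\mathrm{poly}(n,W)$ would raise the lower bound to $2^{t^{\Omega(1)}}$, and we do not know whether one exists. Our targets also use many halfspaces. We therefore do not settle the question in [14] of learning two halfspaces in time polynomial in $1/\rho$.

## A Proof of Proposition 1

We may assume that $\|S\|=1$ and that both labels occur. Write $K=\{x:s_i(x)\ge0\text{ for all }i\}$, where $s_i(x)=w_i\cdot x-\theta_i$ and $\|w_i\|=1$.

Suppose we have at most $t$ affine functions $y_i$ such that every positive example has $|y_i|\le1$ for all $i$, and every negative example has $y_i\ge1+\gamma$ for some $i$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\gamma^{-1/2}\rceil$. Then $|T_r|\le1$ on $[-1,1]$, and $T_r\ge1+r^2\gamma\ge2$ on $[1+\gamma,\infty)$. So the polynomial
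$$P(x)=t+\tfrac12-\sum_iT_r(y_i(x))^{2\lceil\log_2 2t\rceil}$$
is at least $1/2$ on the positive examples and at most $-1/2$ on the negative ones. Its degree is $d=O(\gamma^{-1/2}\log t)$.

For (1), discard any halfspace that no point of $S$ violates. Each remaining one has $|\theta_i|\le1$, and $\rho\le s_i\le2$ on the positive examples. Take $y_i=1+\rho-s_i$ and $\gamma=\rho$.

Each summand of $P$ is then a polynomial in $w_i\cdot x$ with coefficients of size $2^{O(d)}$. In the feature space $(x^{\otimes j})_{j\le d}$ of the kernel $\sum_{j\le d}(x\cdot x')^j$, the polynomial $P$ therefore has a weight vector of norm $t\,2^{O(d)}$. The examples have norm at most $\sqrt{d+1}$ in this space. The Perceptron Convergence Theorem gives the mistake bound.

For (2), let $M_i$ be the maximum of $s_i$ over the positive examples. Choose one maximizer for each $i$ and let $z$ be their average. Then $\|z\|\le1$ and $s_i(z)\ge M_i/t$ for all $i$.

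If $x$ is a negative example, the point $(1-\rho/3)x+(\rho/3)z$ is within distance $2\rho/3$ of $x$, so it lies outside $K$. Hence $s_i(x)<-\rho M_i/(3t)$ for some $i$. Take $\gamma=\rho/(3t)$. When $M_i>0$, let $y_i=1-s_i/M_i$. When $M_i=0$, the function $s_i$ vanishes on the positive examples, and since $S$ is finite we may let $y_i$ be a sufficiently large multiple of $-s_i$. □
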